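# Invariant support set intervals in linear optimization: A proof by exchange

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fix an optimal solution of a linear optimization problem in standard form, and let the right-hand side and the costs move linearly with one parameter. Ghaffari Hadigheh and Terlaky determined the parameter values for which some optimal solution keeps the original support. Their main theorem says that this set is the intersection of the two sets obtained by perturbing the right-hand side and the costs separately. We prove it in a few lines from the definition of optimality, without a dual problem. We also recover their descriptions of the two sets without optimal partitions or results of parametric programming. Duality is needed only for their final computational formula, whose statement contains dual variables, and we include a proof of the fact required there.

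**Keywords:** Linear Optimization, Sensitivity Analysis, Support Set Invariancy, Parametric Optimization.

## 1 Introduction

Let $A\in\mathbb{R}^{m\times n}$, $b\in\mathbb{R}^m$ and $c\in\mathbb{R}^n$, and suppose that the Linear Optimization (LO) problem

$$LP\qquad \min\{c^Tx : Ax=b,\ x\ge 0\}$$

has an optimal solution $x^*$. We assume nothing about the rank of $A$, and $x^*$ need not be basic, nondegenerate or strictly complementary. For $x\ge0$, write $\sigma(x)=\{i:x_i>0\}$ for its *support*. Put $P=\sigma(x^*)$ and $Z=\{1,\dots,n\}\setminus P$. Subscripts $P$ and $Z$ select components of vectors and columns of $A$.

Arbitrary directions $\triangle b\in\mathbb{R}^m$ and $\triangle c\in\mathbb{R}^n$ define the perturbed problems

$$LP(\triangle b,\triangle c,\epsilon)\qquad \min\{(c+\epsilon\triangle c)^Tx : Ax=b+\epsilon\triangle b,\ x\ge 0\}.$$

Koltai and Terlaky [5] distinguish three questions about this family.

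- **Type I** asks for which $\epsilon$ a given basis stays optimal.
- **Type II** asks for which $\epsilon$ some optimal solution has support exactly $P$. These values form the *Invariant Support Set* (ISS) *interval* $\Upsilon(\triangle b,\triangle c)$.
- **Type III** asks for which $\epsilon$ the optimal partition stays the same [1, 8].

Ghaffari Hadigheh and Terlaky [3] answered the second question. Their main theorem [3, Theorem 2.12] is the identity

$$\Upsilon(\triangle b,\triangle c)=\Upsilon(\triangle b,0)\cap\Upsilon(0,\triangle c). \tag{1}$$

They also describe the two sets on the right [3, Theorems 2.5, 2.10 and 2.11], and give two LO problems for the end points of the intersection [3, Corollary 2.13]. We prove all five statements. A closely related question has been studied under the name positive sensitivity analysis [7], and Hladík [4] extended support set invariancy to several parameters.

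The shortest earlier argument for (1) that we know is the one through complementary slackness used in [3]. Strong duality supplies dual optimal solutions, and the primal and dual halves of different optimal pairs are then recombined. The descriptions of the two sets in [3] need more: a reduced problem, its optimal partition, and four results from [8] (Theorems IV.73 and IV.75, Corollaries IV.57 and IV.59).

Our proof of (1) consists of one exchange: remove a small multiple of one solution from an optimal solution, and put in the same multiple of a competitor. The first set is then identified by taking a convex combination. The second is identified by observing that a nonnegative affine function with an interior zero vanishes. None of these steps uses duality or a separation theorem. In fact, the proof of (1) remains valid for conic problems that have no complementary dual solution.

The ingredients are not new. It is well known that optimality of a feasible point depends only on its support and the costs. This fact underlies the description of optimal supports by regular triangulations; see [11] and [9, Proposition 2.3]. The exchange is the standard way to show that a restriction of an optimal transport plan is optimal [10, Theorem 4.6]. Describing the costs for which a point is optimal by linear inequalities is also standard; see, for example, [6, Section 3]. Our contribution is to derive the results of [3] from these elementary observations.

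Section 2 proves (1) and then treats the three kinds of perturbation in turn. Section 3 gives two examples, and Section 4 concludes.

## 2 Type II Sensitivity Analysis by Exchange

For $q\in\mathbb{R}^n$, call a vector $x\ge0$ *$q$-optimal* if $q^Tx\le q^Tz$ for all $z\ge 0$ with $Az=Ax$. That is, $x$ is optimal for the costs $q$ and its own right-hand side.

**Lemma 2.1** *If $u$ is $q$-optimal, then so is every $x\ge0$ with $\sigma(x)\subseteq\sigma(u)$.*

**Proof:** Choose $t>0$ with $u-tx\ge0$. If $z\ge0$ and $Az=Ax$, then $u-tx+tz$ is nonnegative and has the same image under $A$ as $u$. Its cost is therefore at least $q^Tu$, which gives $q^Tz\ge q^Tx$. $\square$

Define

$$E=\{\epsilon : Ax=b+\epsilon\triangle b\ \text{ for some } x\ge0 \text{ with } \sigma(x)=P\},$$

$$G=\{\epsilon : x^* \text{ is } (c+\epsilon\triangle c)\text{-optimal}\}.$$

The main theorem follows at once.

**Theorem 2.2** *We have $\Upsilon(\triangle b,\triangle c)=E\cap G$, $\ \Upsilon(\triangle b,0)=E$ and $\Upsilon(0,\triangle c)=G$. In particular, (1) holds.*

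**Proof:** By Lemma 2.1, applied in both directions, a nonnegative vector with support $P$ is $(c+\epsilon\triangle c)$-optimal if and only if $x^*$ is. This gives the first equality. The other two are special cases, since $G=\mathbb{R}$ when $\triangle c=0$, and $E=\mathbb{R}$ when $\triangle b=0$. $\square$

It remains to locate the end points of these three sets. End points may be infinite, in which case they are understood to be omitted from closed intervals.

### 2.1 Perturbing the Right-Hand Side

Relaxing positivity on $P$ to nonnegativity gives the set

$$F=\{\epsilon : A_Px_P-\epsilon\triangle b=b\ \text{ for some } x_P\ge0\}.$$

The numbers $\inf F$ and $\sup F$ are the optimal values of two LO problems. The next result contains [3, Theorem 2.5].

**Theorem 2.3** *The set $\Upsilon(\triangle b,0)$ is an interval with end points $\inf F$ and $\sup F$. Thus its interior is $(\inf F,\sup F)$.*

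**Proof:** Clearly $0\in E\subseteq F$. Let $\epsilon\in F$, with corresponding vector $x=(x_P,0)$, and let $0\le\theta<1$. Then $(1-\theta)x^*+\theta x$ is nonnegative, has support $P$, and is mapped by $A$ to $b+\theta\epsilon\triangle b$. Hence

$$\theta\epsilon\in E\qquad\text{for all }\epsilon\in F,\ 0\le\theta<1. \tag{2}$$

Every number strictly between $\inf F$ and $\sup F$ has this form. So $(\inf F,\sup F)\subseteq E\subseteq[\inf F,\sup F]$. $\square$

**Remark 2.1** *The interval $E$ is either $\{0\}$ or open. Indeed, if $x$ witnesses a nonzero $\epsilon\in E$, then $h=(x-x^*)/\epsilon$ satisfies $Ah=\triangle b$ and $h_Z=0$. Adding a small multiple of $h$, of either sign, to any witness preserves its nonnegativity and support. Consequently, the two half-open alternatives listed in [3, Corollary 2.7] never occur.*

### 2.2 Perturbing the Objective Function

The optimal value function of $LP(0,\triangle c,\epsilon)$ is

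$$\phi(\epsilon)=\inf\{(c+\epsilon\triangle c)^Tz: Az=b,\ z\ge0\}\in\mathbb{R}\cup\{-\infty\}.$$

A point where $\phi$ is finite is a *break point* if it has no neighborhood on which $\phi$ is finite and affine. This includes the finite ends of the domain of $\phi$. Let $\epsilon_-$ be the supremum of the negative break points and $\epsilon_+$ the infimum of the positive ones, with the values $-\infty$ and $+\infty$, respectively, when there are none.

If $0$ is not a break point, then $(\epsilon_-,\epsilon_+)$ is the interior of the linearity interval through $0$, called the *actual invariancy interval* in [3]. The following statement combines [3, Theorems 2.10 and 2.11].

**Theorem 2.4** *If $0$ is not a break point, then $\Upsilon(0,\triangle c)=[\epsilon_-,\epsilon_+]$. If $0$ is a break point, then*

$$\Upsilon(0,\triangle c)=\begin{cases}[0,\epsilon_+] & \text{if } x^* \text{ solves } LP(0,\triangle c,\epsilon)\text{ for some }\epsilon\in(0,\epsilon_+],\\ [\epsilon_-,0] & \text{if } x^* \text{ solves } LP(0,\triangle c,\epsilon)\text{ for some }\epsilon\in[\epsilon_-,0),\\ \{0\} & \text{otherwise.}\end{cases}$$

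**Proof:** The set $G$ is defined by the inequalities $(c+\epsilon\triangle c)^T(z-x^*)\ge0$, one for each feasible point $z$ of $LP$. They are linear in $\epsilon$, so $G=[\alpha,\beta]$ with $\alpha\le0\le\beta$. Moreover, $G$ is the zero set of the nonnegative function

$$g(\epsilon)=(c+\epsilon\triangle c)^Tx^*-\phi(\epsilon),$$

which is finite and affine on the same intervals as $\phi$. A nonnegative function is affine near one of its zeros if and only if it vanishes near that zero. Therefore *the break points in $G$ are exactly the finite end points of $G$.*

It follows that $\alpha=\epsilon_-$ if $\alpha<0$, that $\beta=\epsilon_+$ if $\beta>0$, and that $0$ is a break point exactly when $\alpha=0$ or $\beta=0$. The four cases of the theorem are thus, in order, $\alpha<0<\beta$, $\ \alpha=0<\beta$, $\ \alpha<0=\beta$ and $\alpha=0=\beta$. $\square$

### 2.3 Perturbing Both Simultaneously

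The end point formula of [3] is written with dual variables, so we now need the usual optimality certificate. A reader who takes LO duality as known, as [3] does, may skip the proof of the next lemma. The induction in it is a known proof of Farkas' lemma; compare Bartl [2].

**Lemma 2.5** *The vector $x^*$ is $q$-optimal if and only if $q=A^Ty+s$ for some $y$ and $s$ with $s_P=0$ and $s_Z\ge0$.*

**Proof:** Given such $y$ and $s$, every feasible $z$ satisfies $q^T(z-x^*)=s^Tz\ge0$.

For the converse we first prove Farkas' lemma: *if linear forms $f,f_1,\dots,f_k$ on a real vector space satisfy $f(d)\ge0$ whenever all $f_i(d)\ge0$, then $f=\sum_i s_if_i$ with all $s_i\ge0$.* For $k=0$ the hypothesis forces $f=0$. For $k>0$, induction applies directly if the hypothesis holds with $f_k$ omitted. Otherwise there is a vector $w$ with $f(w)<0$ and $f_i(w)\ge0$ for $i<k$, and necessarily $f_k(w)<0$. Induction on the space $\ker f_k$ gives $s_1,\dots,s_{k-1}\ge0$ such that $f-\sum_{i<k}s_if_i$ vanishes on $\ker f_k$. This form therefore equals $s_kf_k$ for some real $s_k$. It is negative at $w$, so $s_k>0$.

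Now let $x^*$ be $q$-optimal. If $Ad=0$ and $d_Z\ge0$, then $x^*+td$ is feasible for small $t>0$, so $q^Td\ge0$. Farkas' lemma on $\ker A$ gives $s_Z\ge0$ with $q^Td=s_Z^Td_Z$ for all $d\in\ker A$. With $s_P=0$, the vector $q-s$ is orthogonal to $\ker A$, and hence equals $A^Ty$ for some $y$. $\square$

We can now derive [3, Corollary 2.13].

**Corollary 2.6** *The set $\Upsilon(\triangle b,\triangle c)$ is an interval containing $0$. Its end points are the optimal values, possibly infinite, of the two LO problems that minimize and maximize $\epsilon$ subject to*

$$\begin{aligned}
&A_Px_P-\epsilon\triangle b=b,\qquad x_P\ge0,\\
&A_P^Ty-\epsilon\triangle c_P=c_P,\qquad A_Z^Ty+s_Z-\epsilon\triangle c_Z=c_Z,\qquad s_Z\ge0.
\end{aligned} \tag{3}$$

**Proof:** By Lemma 2.5, system (3) is solvable exactly when $\epsilon\in F\cap G$. By Theorem 2.2, $0\in\Upsilon(\triangle b,\triangle c)=E\cap G\subseteq F\cap G$. If $\epsilon\in F\cap G$ and $0\le\theta<1$, then $\theta\epsilon\in E$ by (2), and $\theta\epsilon\in G$ because $G$ is an interval containing $0$. Thus $E\cap G$ contains every number strictly between $\inf(F\cap G)$ and $\sup(F\cap G)$. $\square$

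**Remark 2.2** *Any proof of Corollary 2.6 also yields the nontrivial half of Lemma 2.5. Let $x^*$ be $q$-optimal, and take $c=0$, $\triangle b=0$ and $\triangle c=q$. The ISS interval then contains $[0,\infty)$, so the corollary gives a solution of (3) with $\epsilon>0$. Dividing $y$ and $s_Z$ by $\epsilon$ produces the certificate. Our only use of duality is therefore inherent in the statement.*

**Remark 2.3** *Replace the nonnegative orthant by any convex cone $K$ containing $0$. For $x,u\in K$, read $\sigma(x)\subseteq\sigma(u)$ as "$u-tx\in K$ for some $t>0$", and read equality of supports as inclusion both ways. The proofs of Lemma 2.1 and Theorem 2.2 then hold word for word, with no constraint qualification. For positive semidefinite matrices, equal support means equal range.*

## 3 Illustrative Examples

The first example shows the different roles of the sets $E$, $F$ and $G$.

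**Example 1:** Take $x^*=(1,0)^T$ in the family

$$\min\{(1+\epsilon)x_1+2x_2 : x_1+x_2=1+\epsilon,\ x\ge0\}.$$

Here $E=(-1,\infty)$, $F=[-1,\infty)$ and $G=(-\infty,1]$. The only break point of $\phi(\epsilon)=\min\{1+\epsilon,2\}$ is the end point $1$ of $G$. Theorem 2.2 gives $\Upsilon(\triangle b,\triangle c)=(-1,1]$, while (3) is solvable for $\epsilon\in[-1,1]$.

The example also corrects two side statements of [3], neither of which we have used.

- The solution $x^*$ is strictly complementary to $y^*=1$, $s^*=(0,1)^T$, yet the ISS interval is not open. This contradicts the comment following [3, Corollary 2.13].
- The optimal set of $LP(0,\triangle c,\epsilon)$ is $\{x^*\}$ for $\epsilon<1$ and a segment for $\epsilon=1$. So the invariance asserted in [3, Lemma 2.8] can fail at an end point. The consequence drawn from it there, that $x^*$ stays optimal, is true by Theorem 2.2.

The second example shows that the exchange argument works where recombining optimal primal-dual pairs does not.

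**Example 2:** In the setting of Remark 2.3, consider

$$\min\left\{(1+\epsilon)x_1+2x_2+2v \;:\; w=0,\ \ x_1+x_2=1+\epsilon,\ \ \begin{pmatrix}w&v\\ v&x_1\end{pmatrix}\succeq0,\ \ x_2\ge0\right\}.$$

The constraint $w=0$ forces $v=0$. For the optimal solution $x_1=1$, $x_2=v=w=0$ at $\epsilon=0$, the sets $E$ and $G$ are therefore those of Example 1. Theorem 2.2 again gives the interval $(-1,1]$.

A dual slack matrix has the form

$$\begin{pmatrix}-y_1&1\\ 1&1+\epsilon-y_2\end{pmatrix}\succeq0,$$

so its last diagonal entry is positive. Complementarity with $x_1>0$ would require that entry to vanish. Hence no complementary dual solution exists at any point of the ISS interval.

## 4 Conclusions

For an arbitrary optimal solution of an LO problem in standard form, the intersection theorem of Ghaffari Hadigheh and Terlaky follows from a single exchange. One convex combination identifies the ISS interval for the right-hand side, and the nonnegativity of the optimality gap identifies it for the objective function. Optimal partitions, strict complementarity and the piecewise linearity of the optimal value function are not needed. Duality serves only to express the end points through system (3).
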